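# Hierarchical Problems with Boundedly Many Competing Patterns per Building Block Are Solvable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based genetic algorithms are meant to assemble small building blocks into larger ones while keeping several competing patterns for each block. The decomposition theory of Yu, Chang, and Chen allows one pattern per block and gives no useful bound on the standard hierarchical problems. This paper extends their stationary optima to *stationary families*, the sets of patterns that optimal recombination always passes from parent to offspring. A *$k$-block* is a set of loci built from single loci by pairwise unions, where every union has a stationary family of at most $2^k$ patterns. For every fitness function on $\ell$ bits, we prove that a deterministic algorithm solves all $k$-blocks in time $\ell^{O(k)}$ from exact fitness comparisons alone. It therefore finds a global optimum whenever the whole chromosome is a $k$-block. The blocks are unknown and may have any size, depth, and overlap. Additivity, a unique optimum, and the absence of weak epistasis are not assumed. The exponent is optimal up to a constant factor, although our constant is large. For $k=1$, the learned model is a linkage tree and $O(\ell^9)$ comparisons suffice.

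## 1 Introduction

The building-block view of genetic algorithms (GAs) is recursive: partial solutions are combined into larger ones, which are then combined again [1]. Watson, Hornby, and Pollack [2] pointed out what makes this recursion difficult. A block may have several good patterns, and the right one may become apparent only many levels later. Their H-IFF problem and the hierarchical trap [3] became standard tests for model-based GAs (MBGAs), and several methods solve them efficiently in experiments [3, 4, 5].

Which properties make a hierarchical problem efficiently solvable? De Jong, Watson, and Thierens [6] stated this as an open question. They approached it through modules with few *context-optimal* patterns and an algorithm that searches for such modules. Rigorous runtime bounds are known for additively separable functions [7] and for individual benchmarks such as H-IFF [8, 9]. We know of no worst-case guarantee for unknown hierarchies of competing patterns that are specified only by the ordering of fitness values.

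The closest work is that of Yu, Chang, and Chen [10], who describe decomposition without reference to an algorithm or a formula. Their basic object is the *stationary optimum* (SO), a pattern that beats all others on its loci in every context. They assume a unique global optimum and no weak epistasis. They then obtain probably approximately correct (PAC) learnability of the optimum when the epistatic graph has bounded in-degree and bounded strongly connected components (SCCs). An SO has no competitors, so hierarchy lies outside their bounds. H-IFF has two optima, and the hierarchical trap has the largest possible decomposition difficulty.

This paper develops the hierarchical theory for binary chromosomes with noise-free fitness. It makes three contributions.

1. We define stationary families and the *hierarchical difficulty* $h(f)$ of any fitness function $f$. It is 1 for H-IFF and at most 2 for the hierarchical trap. Under the assumptions of [10], it is at most the largest SCC size.
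2. We prove the hierarchical decomposition theorem: given $k\ge h(f)$, a global optimum can be found deterministically in time $\ell^{O(k)}$ from comparisons. The proof rests on two results.
   - The mixing theorem gives a crossover that, with suitable masks, keeps every block solved by either parent.
   - The pruning theorem reduces a list of masks to Vapnik–Chervonenkis (VC) dimension $O(k)$ without losing a mask that belongs to a block.
3. We show that the number of evaluations needed is $(\ell/k)^{\Theta(k)}$ for $1\le k\le\ell/4$. We also show that bounding the number of context-optimal patterns is not enough, even when the bound is two.

Section 2 introduces stationary families. Section 3 defines blocks and shows how to mix them. Section 4 proves the upper and lower bounds, and Section 5 discusses their scope.

## 2 Stationary Families and Their Properties

Let $V$ be a set of $\ell\ge2$ loci, and let $f:\{0,1\}^V\to\mathbb R$ be the fitness to be maximized. A *pattern* on a nonempty set $S\subseteq V$ is an element of $\{0,1\}^S$. The pattern of a chromosome $y$ on $S$ is written $y|_S$, and the rest of $y$ is its *context*.

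### 2.1 Hierarchical Test Problems

The usual hierarchical benchmarks have a common form, which we call a *tree function* with parameters $b,r\ge2$. The loci are the leaves of a rooted tree whose internal nodes have between 2 and $b$ children. Each node is identified with the set $S$ of loci below it.

- Each node $S$ has a nonempty set $G_S$ of at most $r$ *valid* patterns. Both alleles are valid at a leaf. A valid pattern is valid on every child.
- Each internal node $S$ has a contribution $w_S(y|_S)\ge0$. It is zero unless all children are valid, and it is maximal exactly on $G_S$.
- The fitness is a function of the contributions that is strictly increasing in each of them, such as their sum.

H-IFF uses a balanced binary tree. A node is valid when its alleles are all equal, and it then contributes $|S|$. Otherwise it contributes 0.

The hierarchical trap (hTrap), in the version used in [5], has a balanced ternary tree. Suppose that every child of $S$ is all-zero or all-one, and that $u$ children are all-one. Then $S$ contributes $|S|$ if $u=3$ and $\lambda(1-u/2)|S|$ otherwise. Here $\lambda=0.9$ at the root and $\lambda=1$ elsewhere. In all other cases $S$ contributes 0.

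The optimum of hTrap is all-one, and its unique second-best chromosome is all-zero. Forcing any one allele to 0 thus changes the best allele at every other locus. In the terms of [10], the epistatic graph is complete and the decomposition difficulty is $\ell$.

These problems serve only as examples. Our main theorem assumes no formula for $f$.

### 2.2 Masks and Offspring

**Definition 1** (Masks and offspring).

- A **mask** is a set $D\subseteq V$. Flipping the loci of $D$ in $y$ gives $y\oplus D$. The mask **improves** $y$ if $f(y\oplus D)>f(y)$.
- The set of loci where $y$ and $z$ differ is $\mathrm{diff}(y,z)$.
- The **offspring** of $y$ and $z$ are the members of $[y,z]=\{y\oplus D: D\subseteq\mathrm{diff}(y,z)\}$.
- An **optimal offspring** is a member of $[y,z]$ with maximum fitness.

Finding an optimal offspring is known as optimal recombination [11]. It is hard in general, and we use it only in definitions and proofs. The symbol $\triangle$ denotes symmetric difference.

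### 2.3 Stationary Families

A pattern $a$ on $S$ is an SO if, in every context, it gives strictly higher fitness than every other pattern on $S$ [10]. Recombination that selects the best offspring never loses an SO. We take this property as the definition for sets of patterns.

**Definition 2** (Stationary family). A **family** on $S$ is a nonempty set $G$ of patterns on $S$. A chromosome $y$ **carries** $G$ if $y|_S\in G$. The family is **stationary** if, whenever at least one of two chromosomes carries $G$, all of their optimal offspring carry $G$.

The notion resembles absorption in the algebraic theory of constraint satisfaction [12]. The members of $G$ need not be equally fit, and their ranking may change with the context. The next proposition gives an equivalent form: a carrier can always donate something useful to a non-carrier.

**Proposition 1.** *A family $G$ on $S$ is stationary if and only if, whenever $p$ carries $G$ and $y$ does not, some $D\subseteq\mathrm{diff}(y,p)\cap S$ improves $y$. In particular, $\{a\}$ is stationary if and only if $a$ is an SO.*

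*Proof.* Suppose that $G$ is stationary. Let $q$ be $y$ with its pattern on $S$ replaced by $p|_S$. Since $q$ carries $G$ and $y$ does not, $y$ is not optimal in $[y,q]$. This gives $D$.

Conversely, assume the stated condition. Let $p$ carry $G$, and let $z$ be arbitrary. If $y\in[p,z]$ does not carry $G$, then $y\oplus D$ is a fitter member of $[p,z]$. So every optimal offspring carries $G$.

If $a$ is an SO, the condition holds for $\{a\}$ with $D=\mathrm{diff}(y,p)\cap S$. If the condition holds for $\{a\}$, applying it repeatedly turns any other pattern into $a$ through strict improvements in a fixed context. ∎

For families $G_1$ on $S_1$ and $G_2$ on $S_2$, let $G_1\bowtie G_2$ be the set of patterns on $S_1\cup S_2$ whose restrictions lie in $G_1$ and $G_2$. The sets $S_1$ and $S_2$ may overlap.

**Proposition 2.**

(a) *Every global optimum carries every stationary family.*

(b) *If $G_1$ and $G_2$ are stationary, so is $G_1\bowtie G_2$.*

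(c) *Every nonempty $S\subseteq V$ has a least stationary family $G(S)$, and $G(S_1\cup S_2)\subseteq G(S_1)\bowtie G(S_2)$.*

(d) *$G(V)$ is the set of global optima.*

*Proof.* A global optimum is an optimal offspring of itself and any carrier, which proves (a). It follows that $G_1\bowtie G_2$ is nonempty. Carrying it means carrying both $G_1$ and $G_2$, which proves (b).

The family of all patterns on $S$ is stationary. By (b), stationary families on $S$ are closed under intersection, so a least one exists. The inclusion in (c) then follows from (b).

The set of global optima is a stationary family on $V$, and it is the least one by (a). ∎

We say that $y$ **solves** $S$ if $y$ carries $G(S)$. Two consequences of (c) are used throughout. A chromosome that solves $S_1\cup S_2$ solves both $S_1$ and $S_2$, and

$$|G(S_1\cup S_2)|\le|G(S_1)|\cdot|G(S_2)|.\tag{1}$$

## 3 Hierarchical Decomposition and Mixing

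### 3.1 Blocks and Hierarchical Difficulty

We measure a building block by the number of its competing patterns. Its number of loci is unrestricted.

**Definition 3** (Blocks and hierarchical difficulty). Fix an integer $k\ge1$. Let $\mathcal B_0=\{\{v\}:v\in V\}$ and

$$\mathcal B_{i+1}=\{S_1\cup S_2:\ S_1,S_2\in\mathcal B_i,\ |G(S_1\cup S_2)|\le2^k\}.$$

A **$k$-block** is a member of some $\mathcal B_i$. The **hierarchical difficulty** $h(f)$ is the least $k\ge1$ such that every chromosome that solves all $k$-blocks is a global optimum.

Taking $S_1=S_2$ shows that $\mathcal B_i\subseteq\mathcal B_{i+1}$. When a block with more than one locus first appears, it is a union of two smaller blocks. By induction, a block of size $s$ lies in $\mathcal B_{s-1}$. Hence $\mathcal B_{\ell-1}$ contains all $k$-blocks.

Every $k$-block is also a $(k+1)$-block. If $V$ itself is a $k$-block, then $h(f)\le k$ by Proposition 2(d). Shuffling loci, renaming alleles, and applying a strictly increasing function to $f$ all leave $h(f)$ unchanged.

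**Proposition 3.** *For a tree function with parameters $b$ and $r$, the set $V$ is a $k$-block with $k=\lceil(b-1)\log_2r\rceil$. In particular, $h=1$ for H-IFF and $h\le2$ for hTrap.*

*Proof.* Suppose that $y$ is invalid at a node $S$, and replace $y|_S$ by any valid pattern. The contribution of $S$ strictly increases, and the contributions below $S$ become maximal. The contributions of the proper ancestors of $S$ were zero, so they do not decrease. All others are unchanged.

By Proposition 1, $G_S$ is stationary, and so $|G(S)|\le r$. Now form each node by adding its children one at a time. By (1), every intermediate union has a least stationary family of size at most $r^{b-1}$. ∎

**Proposition 4.** *Suppose that $\emptyset=Q_0\subset Q_1\subset\dots\subset Q_t=V$, that each $Q_j$ with $j\ge1$ has an SO, and that $|Q_j\setminus Q_{j-1}|\le s$. Then $h(f)\le s$. In particular, if $f$ has a unique optimum and no weak epistasis, $h(f)$ is at most the size of the largest SCC of its epistatic graph.*

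*Proof.* By Proposition 1, $|G(Q_j)|=1$. Add the loci of $Q_j\setminus Q_{j-1}$ one at a time. By (1), each set $S$ formed in this way has $|G(S)|\le2^s$. So $V$ is an $s$-block.

For the second claim we use Lemma 12 of [10]. Under the stated assumptions, it says that the set consisting of a locus and all its ancestors in the epistatic graph has an SO. Let $Q_j$ be the union of the first $j$ SCCs in a topological order. This is a union of such sets, so it has an SO by (1) and Proposition 1. ∎

Proposition 4 places no bound on the in-degree. Its first claim also covers the cyclic trap, which has weak epistasis. The chain of SOs given for that problem in [10, Section 3.1] has steps of at most ten loci.

### 3.2 Blocks Can Be Mixed Without Loss

The idealized GA of Mitchell, Holland, and Forrest [13] keeps every desired schema that it encounters, because it is told which schemata are desired. We obtain the same effect from a list of masks. The list must contain enough useful masks, and it may contain any number of misleading ones.

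**Definition 4** (Serving). A set $M$ of masks **serves** a collection $\mathcal B$ of blocks if the following holds. Whenever $p$ solves $S\in\mathcal B$ and $y$ does not, some $D\in M$ with $D\subseteq\mathrm{diff}(y,p)\cap S$ improves $y$.

An improving mask can damage a solved block if it gains more elsewhere. Algorithm 1 therefore follows each improvement by climbing back toward the chromosome that was just left. All choices of masks follow a fixed order.

**Algorithm 1.** Mixing operators for a mask set $M$.

```
Climb(y, p):  while some D ∈ M with D ⊆ diff(y, p) improves y:
                  y ← y ⊕ D
              return y

Step(y, D):   return Climb(y ⊕ D, y)      (used only when D improves y)

Cross(y, p):  while some D ∈ M with D ⊆ diff(y, p) improves y:
                  y ← Step(y, D)
              return y
```

**Theorem 5** (Mixing Theorem). *Suppose that $M$ serves $\mathcal B$.*

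(a) *If $D$ improves $y$, then $\mathrm{Step}(y,D)$ is fitter than $y$ and differs from $y$ on a nonempty subset of $D$. It solves every $S\in\mathcal B$ that $y$ solves.*

(b) *$\mathrm{Cross}(y,p)$ lies in $[y,p]$ and solves every $S\in\mathcal B$ that $y$ or $p$ solves. It uses $O(\ell^2|M|)$ comparisons.*

*Proof.* Each move of $\mathrm{Climb}(y,p)$ raises the fitness and shrinks the set of differences from $p$. So there are at most $\ell$ moves. By the stopping condition and Definition 4, the result solves every $S\in\mathcal B$ that $p$ solves.

Apply this to $\mathrm{Climb}(y\oplus D,y)$. The result lies in $[y\oplus D,y]$ and solves every $S\in\mathcal B$ that $y$ solves. Its fitness is at least $f(y\oplus D)>f(y)$, so it differs from $y$. This proves (a).

By (a), each iteration of Cross shrinks the set of differences from $p$ and keeps all solved members of $\mathcal B$. There are at most $\ell$ iterations, each with $O(\ell|M|)$ comparisons. By the stopping condition, the result also solves every $S\in\mathcal B$ that $p$ solves. ∎

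The masks needed at one level can be generated from the level below.

**Definition 5** (Model). Let $x$ solve every member of $\mathcal B$. A **block mask** for $S\in\mathcal B$ is a set $D\subseteq S$ such that $x\oplus D$ solves $S$. The pair $(x,L)$ is a **model** of $\mathcal B$ if the set of masks $L$ contains every block mask for every $S\in\mathcal B$.

A model does not say what the blocks are or which of its masks are block masks.

**Lemma 6.** *Let $(x,L)$ be a model of $\mathcal B_i$, and define*

$$P=\{D_1\cup D_2:D_1,D_2\in L\},\qquad M=\{D\triangle D':D,D'\in P\}\cup\{\{v\}:v\in V\}.\tag{2}$$

(a) *Each $S\in\mathcal B_{i+1}$ is solved by $x\oplus D$ for some $D\in P$.*

(b) *If $y$ and $y'$ solve $S\in\mathcal B_{i+1}$, then $\mathrm{diff}(y,y')\cap S\in M$.*

(c) *$M$ serves $\mathcal B_{i+1}$.*

*Proof.* Let $S=S_1\cup S_2$ with $S_1,S_2\in\mathcal B_i$. If $y$ solves $S_1$ and $S_2$, then $\mathrm{diff}(x,y)\cap S_1$ and $\mathrm{diff}(x,y)\cap S_2$ are block masks. Hence $\mathrm{diff}(x,y)\cap S\in P$. Taking symmetric differences gives

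$$\mathrm{diff}(y,y')\cap S\in M\quad\text{whenever $y$ and $y'$ both solve $S_1$ and $S_2$.}\tag{3}$$

Some chromosome solves $S$, and every such chromosome solves $S_1$ and $S_2$. This proves (a) and (b).

For (c), we show by induction on $j\le i+1$ that $M$ serves $\mathcal B_j$. The case $j=0$ follows from Proposition 1, because $M$ contains the singletons.

Let $S=S_1\cup S_2\in\mathcal B_j$ with $S_1,S_2\in\mathcal B_{j-1}\subseteq\mathcal B_i$. Suppose that $p$ solves $S$ and $y$ does not. If $y$ fails to solve $S_1$ or $S_2$, the induction hypothesis supplies the required mask.

Otherwise, let $q$ be $y$ with its pattern on $S$ replaced by $p|_S$, and let $y'$ be an optimal offspring of $y$ and $q$. By stationarity, $y'$ solves $S$ and $y$ is not an optimal offspring. Thus $\mathrm{diff}(y,y')$ improves $y$. This mask is contained in $\mathrm{diff}(y,p)\cap S$, and it belongs to $M$ by (3). ∎

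## 4 Global Optima of Problems with Bounded Hierarchical Difficulty Are PAC Learnable

Theorem 5 and Lemma 6 advance a model by one level, but they may raise its size to the fourth power. There can be $\ell-1$ levels, so the model must be pruned. We never try to confirm that a mask is a block mask. We show instead that every sufficiently large list contains a mask that can be refuted.

Sections 4.1 and 4.2 use the following setting, which Section 4.3 establishes at every level.

> **Setting (∗).** $\mathcal B$ is an unknown collection of $k$-blocks. We are given a chromosome $x$ that solves all of them and a set $M$ that serves $\mathcal B$ and contains all block masks.

Pruning starts from $L=M$ and deletes masks from $L$. The operators of Algorithm 1 continue to use all of $M$.

### 4.1 Linkage Trees Suffice for Two Competing Patterns

Two masks *cross* if they intersect and neither contains the other. A list with no crossing masks is nested, like the linkage tree of [14]. It has at most $2\ell$ members, counting the empty mask.

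For $k=1$, apply the following rules in order.

1. Delete every $D$ such that some $E\in M$ with $E\subsetneq D$ improves $x\oplus D$.
2. While two remaining masks cross, delete the one for which $f(x\oplus D)$ is smaller. In a tie, delete either.

**Lemma 7.** *In setting (∗) with $k=1$, these rules delete no block mask. They leave at most $2\ell$ masks and use $O(|M|^2)$ comparisons.*

*Proof.* Only the first claim needs an argument. The empty mask is never deleted. Let $D\neq\emptyset$ be a block mask for $S$. Then $G(S)$ consists of exactly the patterns of $x$ and $x\oplus D$.

If Rule 1 deleted $D$ because of $E$, then $\mathrm{Step}(x\oplus D,E)$ would solve $S$. It would differ from $x\oplus D$ on a nonempty proper subset of $D$, giving a third pattern in $G(S)$. So $D$ survives Rule 1.

Suppose that $D'$ survives Rule 1 and crosses $D$. Then $D'\cap S$ is neither $\emptyset$ nor $D$, so $x\oplus D'$ does not solve $S$. Since $M$ serves $\mathcal B$, some $E\in M$ with $E\subseteq D'\cap S$ improves $x\oplus D'$. Rule 1 forces $E=D'$, and therefore $D'\subseteq S$.

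An optimal offspring of $x\oplus D$ and $x\oplus D'$ solves $S$, agrees with $x$ outside $S$, and differs from $x$ on $D\cap D'\ne\emptyset$. It can only be $x\oplus D$. Hence $f(x\oplus D)>f(x\oplus D')$, and Rule 2 keeps $D$. ∎

### 4.2 Models Can Be Pruned to VC Dimension $O(k)$

For larger $k$, block masks can cross, so a different obstruction is needed. The list $L$ *shatters* $U\subseteq V$ if every subset of $U$ equals $D\cap U$ for some $D\in L$. Its VC dimension is the largest size of a shattered set. The Sauer–Shelah lemma [15, 16] states that a list shattering no set of size $d$ has at most $\sum_{j<d}\binom{\ell}{j}$ members.

Shortening a list by excluding one pattern on each small set is a technique from the study of approximable sets [17]. Our task is to find, through fitness comparisons, a mask that is safe to exclude.

Let $1\le k\le\ell/2$, and put

$$m=k+2,\qquad d=6(4k+5),\qquad N=(\ell/k)^d.$$

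Since $\ell/k\ge2$, we have $N\ge2^d$ and $N\ge(\ell/k)2^{k-1}\ge\ell$. We also have $\sum_{j\le d}\binom{\ell}{j}\le N$. Indeed, this sum is at most $(e\ell/d)^d$ when $d\le\ell$, and it equals $2^\ell$ otherwise.

For a chromosome $z$, define its *repair set* $R(z)$ as follows. It is the smallest set that contains $z$ and contains $\mathrm{Step}(y,D)$ whenever $y\in R(z)$, $D\in M$, $D\subseteq\mathrm{diff}(y,x)$, and $D$ improves $y$. By Theorem 5(a), $R(z)\subseteq[z,x]$.

**Lemma 8.** *In setting (∗), let $S\in\mathcal B$.*

(a) *If $D$ is a block mask for $S$, then $|R(x\oplus D)|\le2^k$.*

(b) *For every chromosome $z$, some $y\in R(z)$ solves $S$ and agrees with $z$ outside $S$.*

*Proof.* Every member of $R(x\oplus D)$ solves $S$ by Theorem 5(a). It also agrees with $x$ outside $S$. Distinct members therefore give distinct patterns in $G(S)$, which proves (a).

For (b), start with $y=z$. While $y$ does not solve $S$, some $D\in M$ with $D\subseteq\mathrm{diff}(y,x)\cap S$ improves it. Replace $y$ by $\mathrm{Step}(y,D)$. This stays within $R(z)$, changes only loci of $S$, and raises the fitness. The process must therefore stop. ∎

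Now suppose that $L$ shatters a set $U$ of size $d$. For every $W\subseteq U$, fix a mask $D_W\in L$ with $D_W\cap U=W$, and put $z_W=x\oplus D_W$. Define

$$\tau(y)=\mathrm{diff}(x,y)\cap U,\qquad c(W,W')=\tau\big(\mathrm{Cross}(z_W,z_{W'})\big).$$

Here the two parents are always passed to Cross in lexicographic order, so that $c(W,W')=c(W',W)$. Since Cross returns an offspring,

$$c(W,W')\triangle W'\subseteq W\triangle W'.\tag{4}$$

The next definition asks whether some set $T$ behaves like the part of a block that lies in $U$. Crossing with $z_{W'}$ should nearly reproduce $z_{W'}$ on $T$. Repairing another chromosome should be able to nearly erase its differences from $x$ on $T$, while leaving the rest of $U$ nearly unchanged.

**Definition 6** (Credibility). A set $W'\subseteq U$ is **credible** if there is a set $T$ with $W'\subseteq T\subseteq U$ such that, for a uniformly random $W\subseteq U$,

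$$\Pr\Big[\,\big|(c(W,W')\triangle W')\cap T\big|\ge m\,\Big]\le\tfrac14,\tag{C1}$$

$$\Pr\Big[\,\big|\tau(y)\triangle(W\setminus T)\big|\ge m\ \text{ for all } y\in R(z_W)\,\Big]\le\tfrac14.\tag{C2}$$

Both probabilities can be computed exactly by enumeration.

**Lemma 9.** *If $D_{W'}$ is a block mask, then $W'$ is credible.*

*Proof.* We use one union bound twice. Given at most $2^k$ fixed subsets of $U$, a uniformly random subset of $U$ contains one of those of size at least $m$ with probability at most $2^{k-m}=1/4$.

Let $D_{W'}$ be a block mask for $S$. Put $T=S\cap U$, which contains $W'$, and let

$$\Gamma=\{\tau(y)\cap T:\ y\text{ solves }S\}.$$

Then $|\Gamma|\le2^k$, and $\Gamma$ does not depend on $W$.

Since $z_{W'}$ solves $S$, Theorem 5(b) gives $c(W,W')\cap T\in\Gamma$. So $(c(W,W')\triangle W')\cap T$ is one of the sets $\gamma\triangle W'$ with $\gamma\in\Gamma$. By (4), it is contained in $W\triangle W'$, which is uniformly random. The union bound gives (C1).

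By Lemma 8(b), some $y\in R(z_W)$ solves $S$ and satisfies $\tau(y)\setminus T=W\setminus T$. For this $y$,

$$\tau(y)\triangle(W\setminus T)=\tau(y)\cap T\in\Gamma.$$

This set is contained in $W$, because $y\in[z_W,x]$. The union bound gives (C2). ∎

**Lemma 10.** *If $|R(z_W)|\le2^k$ for every $W\subseteq U$, then some subset of $U$ is not credible.*

*Proof.* Suppose that every $W\subseteq U$ is credible, and fix a witness $T(W)\supseteq W$ for each. Draw $W$ and $W'$ independently and uniformly. Write $T=T(W)$, $T'=T(W')$, and $c=c(W,W')$.

Apply (C1) to $W$, and apply (C1) and (C2) to $W'$. Using the symmetry of $c$, we find that with probability at least $1/4$ all three of the following hold:

1. $|(c\triangle W)\cap T|\le m-1$.
2. $|(c\triangle W')\cap T'|\le m-1$.
3. Some $y\in R(z_W)$ has $|\tau(y)\triangle(W\setminus T')|\le m-1$.

Because $W'\subseteq T'$,

$$(W\setminus T')\triangle(W\setminus W')=W\cap(T'\setminus W').$$

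A locus $u$ in this set lies in $W$, $T$, and $T'$, but not in $W'$. If $u\notin c$, it is counted in statement 1. If $u\in c$, it is counted in statement 2. So the set has at most $2(m-1)$ elements. Together with statement 3 and $3(m-1)=3k+3$, this gives

$$\Pr\Big[\text{some }y\in R(z_W)\text{ has }\big|\tau(y)\triangle(W\setminus W')\big|\le3k+3\Big]\ge\tfrac14.\tag{5}$$

We now bound the same probability from above. Fix $W$ and $y\in R(z_W)$, noting that $R(z_W)$ does not depend on $W'$. Each locus of $W$ belongs to $\tau(y)\triangle(W\setminus W')$ independently with probability $1/2$. Therefore

$$\mathbb E_{W'}\Big[2^{-|\tau(y)\triangle(W\setminus W')|}\Big]\le(3/4)^{|W|}.$$

By Markov's inequality, this $y$ satisfies the inequality in (5) with probability at most $2^{3k+3}(3/4)^{|W|}$. Sum over the at most $2^k$ choices of $y$ and average over $W$. The probability in (5) is then at most

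$$2^{4k+3}\,\mathbb E_W\big[(3/4)^{|W|}\big]=2^{4k+3}(7/8)^d<2^{4k+3}\cdot2^{-(4k+5)}=\tfrac14,$$

where we used $(7/8)^6<1/2$. This contradicts (5). ∎

**Theorem 11** (Pruning Theorem). *In setting (∗) with $1\le k\le\ell/2$, a deterministic procedure $\mathrm{Prune}(x,M)$ returns a list $L\subseteq M$ that contains all block masks and shatters no set of size $d=24k+30$. Hence $|L|\le N$. The procedure accesses $f$ only through comparisons and takes time polynomial in $|M|$ and $N$.*

*Proof.* Start with $L=M$. While $L$ shatters some set $U$ of size $d$, choose the masks $D_W$ and proceed as follows.

- Generate each $R(z_W)$, stopping as soon as it has more than $2^k$ members. If this happens for some $W$, delete $D_W$. It is not a block mask, by Lemma 8(a).
- Otherwise, compute all sets $c(W,W')$ and find a set $W'$ that is not credible. One exists by Lemma 10. Delete $D_{W'}$. It is not a block mask, by Lemma 9.

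There are at most $|M|$ deletions. For each, we examine at most $\binom{\ell}{d}\le N$ sets $U$, generate $2^d$ truncated repair sets, call Cross at most $4^d$ times, and examine at most $8^d$ triples $(W',T,W)$. Since $\ell$ and $2^d$ are at most $N$, the total time is polynomial in $|M|$ and $N$. The bound on $|L|$ follows from the Sauer–Shelah lemma. ∎

Theorem 11 also has a purely structural consequence. Let $x$ be a global optimum, let $\mathcal B$ consist of all $k$-blocks, and let $M$ consist of all masks. Setting (∗) holds by Propositions 1 and 2. So the block masks of any fitness function have VC dimension below $24k+30$, even when the number of blocks is exponential.

### 4.3 All $k$-Blocks Can Be Solved in Time $(\ell/k)^{O(k)}$

Algorithm 2 has the three phases of an MBGA. Each generation creates a population from the model, recombines it, and builds a new model.

**Algorithm 2.** Hierarchical Mixing (HM).

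```
Input: k.   Output: a chromosome x and a list of masks L.

x ← the all-zero chromosome
for each locus v:  if {v} improves x then x ← x ⊕ {v}
L ← the empty mask and all singletons
repeat ℓ − 1 times:
    form P and M from L by (2)
    y ← x
    for each D ∈ P:  y ← Cross(y, x ⊕ D)
    x ← y
    L ← Prune(x, M)        (for k = 1, use the rules of Section 4.1)
return (x, L)
```

**Theorem 12** (Hierarchical Decomposition Theorem). *Let $f:\{0,1\}^V\to\mathbb R$ be arbitrary and let $1\le k\le\ell/2$. HM returns a model $(x,L)$ of the collection of all $k$-blocks. In particular, $x$ solves every $k$-block.*

*HM is deterministic and accesses $f$ only through comparisons. Counting each comparison as one step, it takes time $(\ell/k)^{O(k)}$, where the implied constant is absolute. For $k=1$, it uses $O(\ell^9)$ comparisons.*

*Proof.* We show by induction that $(x,L)$ is a model of $\mathcal B_i$ after $i$ generations.

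- **Base.** If $|G(\{v\})|=2$, every chromosome solves $\{v\}$. Otherwise one allele of $v$ is an SO, and the initial pass sets it. The block masks are empty or singletons, so they belong to $L$.
- **Step.** Suppose that $(x,L)$ is a model of $\mathcal B_i$. By Lemma 6(c), $M$ serves $\mathcal B_{i+1}$. By Lemma 6(a), each $S\in\mathcal B_{i+1}$ is solved by some member $x\oplus D$ of the population. By Theorem 5(b), $y$ solves $S$ after crossing with that member and after every later crossing. So the new $x$ solves all of $\mathcal B_{i+1}$. By Lemma 6(b), $M$ contains every block mask relative to the new $x$. Thus setting (∗) holds for $\mathcal B_{i+1}$. Theorem 11, or Lemma 7 when $k=1$, shows that pruning leaves a model.

All $k$-blocks lie in $\mathcal B_{\ell-1}$, so the first claim follows.

In every generation, $|L|=O(N)$, $|P|\le|L|^2$, and $|M|\le|L|^4+\ell$. By Theorems 5 and 11, the total time is polynomial in $N$, and $N\le(\ell/k)^{54k}$.

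For $k=1$, we have $|L|\le2\ell$, $|P|=O(\ell^2)$, and $|M|=O(\ell^4)$. A generation then uses $O(|P|\ell^2|M|+|M|^2)=O(\ell^8)$ comparisons. ∎

**Corollary 13.** *Let $1\le k\le\ell/2$. If $h(f)\le k$, then HM returns a global optimum. If $V$ is a $k$-block, every global optimum has the form $x\oplus D$ with $D\in L$, so all global optima can be listed in time $(\ell/k)^{O(k)}$.*

*Proof.* The first claim follows from Theorem 12 and Definition 3. For the second, Proposition 2(d) shows that $\mathrm{diff}(x,g)$ is a block mask for $V$ whenever $g$ is a global optimum. ∎

If $h(f)$ is unknown, running HM with $k=1,2,\dots$ encounters an optimum in time $\ell^{O(h(f))}$, although it does not certify optimality. Hierarchies with polynomially many competing patterns per block have $k=O(\log\ell)$ and are solved in quasi-polynomial time.

### 4.4 The Exponent Must Grow Linearly in $k$

The lower bounds use a standard hidden-needle argument, as in Jansen's analysis of jump functions [18]. They hold even for randomized algorithms that see exact fitness values.

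For a chromosome $z$, let $f_z(z)=\ell+1$. For every $y\ne z$, let $f_z(y)$ be the number of ones in $y$.

**Lemma 14.** *Let $z$ be uniform on a set $Z$ of chromosomes. An algorithm that makes at most $q$ evaluations of $f_z$ outputs $z$ with probability at most $(q+1)/|Z|$.*

*Proof.* Fix the random choices of the algorithm. Run it for at most $q$ evaluations, answering each with the number of ones. This run involves at most $q$ evaluated chromosomes and one output. If $z$ is none of these, the run on $f_z$ is the same and does not output $z$. ∎

**Theorem 15.** *Let $1\le k\le\ell/4$. An algorithm that finds a global optimum with probability at least $1/2$ on every $f$ with $h(f)\le k$ needs at least $\frac12\binom{\ell}{2k}-1$ evaluations in the worst case. The number of evaluations needed for this class is therefore $(\ell/k)^{\Theta(k)}$.*

*Proof.* Let $z$ have exactly $2k$ zeros, located on the set $B$. At each locus outside $B$, the allele 1 is an SO of $f_z$. By (1), every nonempty set with at most $k$ loci of $B$ is a $k$-block, since it can be built one locus at a time. The set $V$ is a union of two such sets, and $|G(V)|=1$. Hence $h(f_z)\le k$.

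Lemma 14 now gives the first claim. The second follows from Corollary 13 and $\binom{\ell}{2k}\ge(\ell/2k)^{2k}\ge(\ell/k)^k$. ∎

Following [10], call the global optima of a class PAC learnable if one of them can be found with probability $1-\delta$ using a number of evaluations polynomial in $\ell$ and $1/\delta$. Corollary 13 and Theorem 15 give the exact boundary.

**Corollary 16.** *Let $1\le k(\ell)\le\ell/4$. The global optima of the class of problems with $h(f)\le k(\ell)$ are PAC learnable if and only if $k(\ell)=O(1)$.*

One might hope to replace $G(S)$ by the set of context-optimal patterns, that is, the patterns on $S$ that are best in at least one context [6]. Without further assumptions, this fails.

**Proposition 17.** *Consider the problems in which every nonempty set of loci has at most two context-optimal patterns. Finding the optimum with probability at least $1/2$ requires at least $2^{\ell-1}-1$ evaluations in the worst case.*

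*Proof.* A context-optimal pattern of $f_z$ on $S$ is either all-one or $z|_S$. Apply Lemma 14 with $Z=\{0,1\}^V$. ∎

## 5 Conclusion

This paper gives one answer to the question of which hierarchical problems can be solved efficiently. It suffices that the chromosome can be assembled from blocks that each have a small family of patterns inherited under optimal recombination. The algorithm does not need to know or identify the blocks. It needs no bound on their size or depth, and no lower bound on the fraction of contexts in which a pattern wins. Table 1 collects the results.

**Table 1.** Results for binary chromosomes and noise-free fitness. All upper bounds are deterministic and use only comparisons.

| Precondition | Result |
|---|---|
| Any $f$, and $1\le k\le\ell/2$ | All $k$-blocks are solved in time $(\ell/k)^{O(k)}$. |
| $h(f)\le k\le\ell/4$ | Optimization takes $(\ell/k)^{\Theta(k)}$ evaluations in the worst case. |
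| $h(f)=1$ | A linkage tree and $O(\ell^9)$ comparisons suffice. |
| Unique optimum, no weak epistasis, SCCs of size $O(1)$ | The optimum is found in polynomial time, for any in-degree. |
| At most two context-optimal patterns per set | Exponentially many evaluations may be needed. |

HM establishes tractability and is not a practical method, because the constant in its exponent is large. The results also give no runtime bound for existing MBGAs. Two questions remain open: the best constant in the exponent, and whether the statistical model building used in practice can achieve a polynomial bound on every problem of bounded hierarchical difficulty.
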